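# AntiBenford Subgraphs without Local Evidence: The Worst-Case Threshold for $k$-wise Independent Digits

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Tsourakakis flag a dense subgraph of a transaction network when its first digits deviate from Benford's law. They justify this by showing that, for mutually independent Benford digits, such deviations are unlikely above average degree of order $\log n$. We study how far the independence assumption can be weakened:

> If any $k$ transactions have independent Benford digits, how dense can a subgraph that violates Benford's law be?

For worst-case simple graphs on $n$ nodes and $10\ln n\le k\le n$, the answer is $\sqrt{n/k}$, up to factors polylogarithmic in $n$. On some graph there are exactly $k$-wise independent Benford digits for which, with high probability, an induced subgraph of this density carries only the digit 9. Conversely, on every simple graph, with high probability no AntiBenford score exceeds this order. A polylogarithmic guarantee for all graphs therefore needs nearly linear independence.

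## 1 Introduction

Benford's law gives the first digit $i\in\{1,\dots,9\}$ probability $p_i=\log_{10}(1+1/i)$. Let $G=(V,E)$ be a simple graph on $n$ nodes whose edges are transactions. For $S\subseteq V$, let $e(S)$ count the induced edges, and let $X_{S,i}$ count those with first digit $i$. Chen and Tsourakakis [4] score $S$ by

$$\psi(S)=\frac1{|S|}\sum_{i=1}^9\frac{(X_{S,i}-p_ie(S))^2}{p_ie(S)},$$

which we set to $0$ if $e(S)=0$. They call $S$ an *AntiBenford subgraph* when $\psi(S)$ is much larger than the density $e(S)/|S|$. Their main theorem assumes mutually independent Benford digits. It says that, with high probability, $X_{S,i}\in(1\pm\epsilon)p_ie(S)$ for all $i$ and all $S$ of density at least $C\epsilon^{-2}\log n$.

Innocent mechanisms can break this assumption. Give each account an independent uniform number $t_u\in[0,1)$, and let transaction $uv$ have amount $10^{t_u+t_v}$. The digits are Benford and pairwise independent. Yet the accounts with $\frac12\log_{10}9\le t_u<\frac12$ exchange only amounts that start with 9. One may hope that a modest amount of further independence excludes such false alarms.

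> **Problem 1 (Informal).** Suppose that the digits of any $k$ transactions are independent and Benford. Above what density must every subgraph follow Benford's law, and how large can $\psi$ be?

We solve this problem for worst-case simple graphs and $10\ln n\le k\le n$, up to polylogarithmic factors.

- **Lower bound.** For every $k\le n$ there are a graph and $k$-wise independent Benford digits that, with high probability, produce an all-9 induced subgraph of density $\sqrt{n/k}/\operatorname{polylog}n$ (Theorem 1). For example, with $k=n^{0.99}$ the density is still a power of $n$, although every statistic of $k$ fixed transactions has exactly its null distribution.

- **Matching upper bound.** For $10\ln n\le k\le n$, on every simple graph, with high probability $\max_S\psi(S)=O(\sqrt{n/k}\,\log^6n)$ (Theorem 2). This extends the guarantee of [4] to dependent digits.

- **Exact moment matching.** We turn a planted model into an exactly $k$-wise independent one, for $k$ up to $n/\operatorname{polylog}n$. The tool is a positive polynomial that cancels the first terms of the log-likelihood ratio.

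Section 2 reviews earlier work and our tools, Section 3 contains the results and proofs, and Section 4 concludes.

## 2 Related Work

**Bounded independence on graphs.** The closest work is that of Alon and Nussboim [1] on $k$-wise independent random graphs. They show that polylogarithmic $k$ preserves many properties of $G(n,p)$. Their spectral argument is the one we use for the upper bound when $k$ is polylogarithmic. Their examples with abnormally large cliques have $k=O(\log n/\log\log n)$, and the example in our introduction is a variant of their pairwise independent graph. Benjamini, Gurel-Gurevich and Peled [3] study other Boolean functions under bounded independence. We know of no earlier bounds for Problem 1 that capture the dependence on $k$.

**Repairing approximate independence.** O'Donnell and Zhao [10] show that a distribution with Fourier weight $w$ on levels $1,\dots,k$ is within distance $\mathrm e^k\sqrt w$ of a $k$-wise uniform one. Our last step borrows their combination of duality and hypercontractivity. Their bound does not suffice here for $k\gg\log n$, because short cycles give our planted model Fourier coefficients of size $n^{-O(1)}$.

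**Planted models.** Low-degree lower bounds establish approximate agreement of moments; see [6] for their relation to bounded independence. The scale $\sqrt{n/k}$ agrees with the sparse PCA trade-off of Ding, Kunisky, Wein and Bandeira [5]. Wee and Mao [15] apply the cluster expansion to the log-likelihood ratio of planted matchings. Our reweighting is related in spirit to small subgraph conditioning [12] and quiet planting [2].

**Kikuchi matrices.** The upper bound uses matrices indexed by subsets, following Wein, El Alaoui and Moore [16]. Deleting entries to control their row degrees is an idea used in [7].

**Theoretical Preliminaries.** We rely on four standard facts.

**Fact 1 (Chernoff bounds [8]).** If $X$ is binomial with mean $\mu$, then $\Pr[X\ge t]\le(\mathrm e\mu/t)^t$, which is at most $2^{-t}$ for $t\ge6\mu$. Also, $\Pr[X\le\mu/2]\le \mathrm e^{-\mu/8}$.

**Fact 2 (Hypercontractivity [9, Theorem 9.22]).** A real polynomial $f$ of degree at most $D$ in independent uniform bits satisfies $\|f\|_2\le \mathrm e^D\|f\|_1$.

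**Fact 3 (Cluster expansion and tree bound [11, 13]).** Let $\mathcal P$ be a finite family of nonempty subgraphs of a graph, with variables $a_F$ for $F\in\mathcal P$. Let $\Xi$ be the sum of $\prod a_F$ over all subfamilies whose members are pairwise node-disjoint. As formal power series,

$$\log\Xi=\sum_{s\ge1}\frac1{s!}\sum_{(F_1,\dots,F_s)\in\mathcal P^s}\varphi(F_1,\dots,F_s)\prod_{i=1}^sa_{F_i},$$

with $|\varphi|\le T$. Here $T(F_1,\dots,F_s)$ counts the trees on $\{1,\dots,s\}$ such that $F_i$ and $F_j$ share a node for every tree edge $ij$.

**Fact 4 (Matrix Hoeffding [14, Theorem 1.3], applied to the dilation).** Let $\xi_e\in[-1,1]$ be independent with mean zero. Let $B_e$ be real $D\times D$ matrices with $\|\sum B_eB_e^{\top}\|\le\Gamma$ and $\|\sum B_e^{\top}B_e\|\le\Gamma$. Then $\Pr[\|\sum\xi_eB_e\|\ge t]\le2D\,\mathrm e^{-t^2/(8\Gamma)}$.

## 3 AntiBenford Subgraphs under Bounded Independence

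Throughout, graphs are simple, $n$ exceeds an absolute constant, and $L=\ln n$. A graph $F$ has $v(F)$ nodes and $e(F)$ edges.

**Definition 1.** A random assignment of digits to $E$ is *$k$-wise Benford* if the digits on any set of at most $k$ edges are independent and each follows Benford's law.

**Theorem 1.** There is an absolute constant $C$ with the following property. For every $1\le k\le n$ there are an $n$-node graph and a $k$-wise Benford assignment such that, with probability at least $1-1/n$, some set $S$ induces only the digit 9 and has

$$\frac{e(S)}{|S|}\ge\frac{\sqrt{n/k}}{L^C}.$$

Such a set has $\psi(S)=(1/p_9-1)\,e(S)/|S|>20\,e(S)/|S|$. This is the largest possible ratio of score to density.

**Theorem 2.** There is an absolute constant $C$ with the following property. For $10L\le k\le n$, every $n$-node graph and every $k$-wise Benford assignment, with probability at least $1-1/n$,

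$$\max_S\psi(S)\le CL^6\sqrt{n/k}.$$

We prove Theorem 1 in Sections 3.1–3.3 and Theorem 2 in Section 3.4.

### 3.1 The network and the planted model

Set

$$\Lambda=L^{1000},\qquad M=2\max(k,\lceil L^3\rceil),\qquad d=n/M.$$

If $d<\Lambda^6$, then for $C=3002$ Theorem 1 asks only for one edge with digit 9. Independent digits on the complete graph provide it. So assume $d\ge\Lambda^6$, and put

$$\gamma=\frac1{\Lambda M},\qquad \alpha=\frac1{\Lambda\sqrt d},\qquad r=\frac{4\ln d}{\ln\Lambda}\in[24,L].$$

For a graph $H$ with degrees $j_u\ge1$, define

$$\pi(H)=d^{-v(H)}\Lambda^{e(H)}\prod_{u\in V(H)}j_u^{\,j_u}.$$

**Lemma 1.** There is an $n$-node graph $G$ with the following properties.

- **(G1)** Every set $U$ with $|U|\le M$ has $e(U)\le r|U|/2$.
- **(G2)** For every $U$ and $i\in\{1,2,3\}$, at most $6n(|U|/M)^i+4L|U|$ nodes have $i$ or more neighbors in $U$.
- **(G3)** Every $U$ with $|U|\ge\alpha n/64$ has $e(U)\ge\gamma|U|^2/5$.
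- **(G4)** We have $\sum_H\pi(H)\le \mathrm e^{6M}$, where $H$ ranges over the subgraphs with $1\le e(H)\le M$ and no isolated nodes.

*Proof.* We show that $G(n,\gamma)$ has each property with probability $1-o(1)$. For the first three, use Fact 1 and a union bound over the sets of each size $u\ge1$.

Property (G1) fails at size $u$ with probability at most

$$(\mathrm en/u)^u(\mathrm eu\gamma/r)^{ru/2}\le(\mathrm ed\Lambda^{-r/2})^u=(\mathrm e/d)^u.$$

In (G2), the number of such nodes outside $U$ is binomial with mean at most $n(u/M)^i$. It exceeds $6n(u/M)^i+3Lu$ with probability at most $n^{-2u}$. In (G3) we have $\gamma u\ge\Lambda/64$, so each set fails with probability at most $\mathrm e^{-\gamma u^2/20}\le n^{-2u}$.

For (G4), pairing half-edges shows that at most $(2m-1)!!/\prod j_u!\le m^m/\prod j_u!$ graphs have a given degree sequence with sum $2m$. A given node set supports at most $4^m$ positive sequences with this sum, and $\prod j_u^{j_u}/j_u!\le \mathrm e^{2m}$. Therefore

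$$\mathbb E\sum_H\pi(H)\le(1+1/d)^n\sum_{m=1}^M(4\mathrm e^2\gamma\Lambda m)^m\le \mathrm e^{5M}.$$

Markov's inequality finishes the proof. ∎

Fix this graph. We first label its edges by elements of $\mathbb A=\mathbb F_2^5$, and convert the labels to digits at the end.

**The planted model.** Independently, each node $u$ is *active* with probability $\alpha$ and receives a uniform $\sigma_u\in\mathbb A$. An edge $uv$ with two active ends gets the label $x_{uv}=\sigma_u+\sigma_v$. All other labels are independent and uniform.

Let $\kappa(y)=32\cdot\mathbf 1[y=0]-1$. Expanding a product over the edges, the density of this model relative to uniform labels is

$$Z=\sum_{F\subseteq E}W_F,\qquad W_F(x)=\alpha^{v(F)}\,\mathbb E_\sigma\prod_{uv\in F}\kappa(x_{uv}+\sigma_u+\sigma_v).$$

Here an edge set is viewed as a graph without isolated nodes. Until the end of Section 3.3, unmarked expectations, probabilities and norms refer to uniform $x\in\mathbb A^E$.

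The function $W_F$ has the following properties:

- It factors over the components of $F$.
- It satisfies $|W_F|\le\alpha^{v(F)}31^{e(F)}$.
- It has mean zero in each variable $x_e$ with $e\in F$.
- It vanishes if $F$ has a bridge. To see this, add a common uniform element to all $\sigma_u$ on one side of the bridge.

Call a connected bridgeless subgraph with at least one edge a *polymer*. Polymers have minimum degree at least two, so $v(F)\le e(F)$. Define $Y_\ell(x)$ by the formal identity

$$\log\sum_{F\subseteq E}z^{e(F)}W_F=\sum_{\ell\ge1}z^\ell Y_\ell .$$

By Fact 3,

$$Y_\ell=\sum_{s\ge1}\frac1{s!}\sum_{e(F_1)+\dots+e(F_s)=\ell}\varphi(F_1,\dots,F_s)\prod_iW_{F_i},\tag{1}$$

where the $F_i$ are polymers.

### 3.2 Tails of the log-likelihood ratio

The main estimate is the following.

**Proposition 1.** For $1\le\ell\le M$, we have $\Pr[\,|Y_\ell|>ML^{-2\ell}\,]\le L^{-M}$.

We will take a moment of order about $M/\ell$, so that each term of its expansion lies in a subgraph with at most $M$ nodes. For the next two lemmas, fix $H\subseteq G$ with $v(H)\le M$ and degrees $j_u\ge1$.

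**Lemma 2.** The graph $H$ has an orientation with out-degrees at most $r$. Moreover, for $i=1,2,3$ there are lists $N_i(u)$ of at most $L^4d^{1/i}$ neighbors of $u$ with this property: whenever $u_1,\dots,u_i$ are distinct out-neighbors of $w$, one of $N_i(u_1),\dots,N_i(u_i)$ contains $w$.

*Proof.* By (G1) we can repeatedly remove a node of degree at most $r$. Orient its remaining edges away from it.

Fix $i$. For each node $w$, make every $i$-subset of its out-neighbors a hyperedge labeled $w$. By (G2), the number of hyperedges inside a set $U$ is at most

$$r^3\Big(\min\{M,\,6n(|U|/M)^i\}+4L|U|\Big)\le7r^3d^{1/i}|U|,$$

where we used $\min\{M,y\}\le M^{1-1/i}y^{1/i}$. So every nonempty $U$ has a node in at most $21r^3d^{1/i}\le L^4d^{1/i}$ of these hyperedges. Starting from $V(H)$, repeatedly remove such a node $u$. Let $N_i(u)$ consist of the labels of the hyperedges removed with it. ∎

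For $\theta\in[0,1]^{V(H)}$ and a polymer $F\subseteq H$, define

$$\omega_\theta(F)=31^{e(F)}\Lambda^{-v(F)}\prod_{u\in V(F)}d^{-(1-\theta_u)/2}\prod_{uv\in F}(\Lambda j_uj_v)^{-\max(\theta_u,\theta_v)/2}.$$

In the application, $2/\theta_u$ is the number of polymers that contain $u$.

**Lemma 3.** For every $\theta$, every node $o\in V(H)$ and every $\ell\ge1$, the polymers of $H$ that contain $o$ and have $\ell$ edges have total weight $\sum\omega_\theta(F)\le L^{-4\ell}$.

*Proof.* Put $\theta^y_u=\mathbf 1[\theta_u>y]$. Then $\ln\omega_\theta=\int_0^1\ln\omega_{\theta^y}\,dy$, so Jensen's inequality gives $\omega_\theta\le\int_0^1\omega_{\theta^y}\,dy$. We may therefore assume that $\theta$ is $\{0,1\}$-valued. Call a node *heavy* if $\theta_u=0$, and call an edge heavy if both its ends are. All other nodes and edges are *light*.

**Codes.** Give each node $u$ five lists, each with a price:

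- its out-neighbors, at price $1$;
- $N_i(u)$, at price $d^{1/i}$, for $i=1,2,3$;
- all its neighbors in $H$, at price $j_u$.

The size of each list is at most $L^4$ times its price. A *code* is a tree rooted at $o$ in which every other node is assigned a list of its parent that contains it. The price of a code is the product of the prices of the assigned lists.

There are at most $4^v$ plane trees on $v$ nodes. Hence the sum of $1/\text{price}$ over all codes with $v$ nodes is at most $(20L^4)^v$. By (G1), a set of $v\le\ell$ nodes of $H$ supports at most $(\mathrm erv/(2\ell))^\ell\le(2L)^\ell$ graphs with $\ell$ edges.

We will show that every polymer $F$ in the sum has a code on $V(F)$ with

$$\text{price}\cdot\omega_\theta(F)\le31^\ell\Lambda^{-\ell/96}.\tag{2}$$

The total weight is then at most $\ell(20L^4)^\ell(62L)^\ell\Lambda^{-\ell/96}\le L^{-4\ell}$, as required.

**Building the code.** From now on, adjacency refers to $F$. We grow a set $K$ from $\{o\}$. An *ear* is a walk $u_0u_1\dots u_{\lambda+1}$ with $\lambda\ge1$ and distinct edges, whose ends lie in $K$ and whose internal nodes are distinct and outside $K$. While $K\ne V(F)$ an ear exists, because some edge leaves $K$ and that edge lies on a cycle. At each step apply the first available rule.

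- **(a)** If a node of $K$ has a heavy out-neighbor outside $K$, attach that neighbor at price $1$.
- **(b)** If a heavy node outside $K$ has three out-neighbors in $K$, attach it at price $d^{1/3}$, using Lemma 2.
- **(c)** Take a shortest ear. Attach its internal nodes as a path hanging from $u_0$ or from $u_{\lambda+1}$.

**The price of an ear.** Let $\beta$ be the product of $d^{1/2}$ over the heavy internal nodes of the ear and $(j_uj_v)^{1/2}$ over its light edges $uv$. We claim that one of the two directions costs at most $\beta$.

Across a light edge, use the list of all neighbors. Across a heavy edge, pay $1$ along the orientation and $d$ against it. In the product of the prices of the two directions, a light edge $uv$ then contributes at most $j_uj_v$, and a heavy edge at most $d$.

Suppose first that some $u_i$ with $0\le i\le\lambda+1$ is light. Map each heavy edge of the ear to its end nearer to position $i$. This is an injection into the heavy internal nodes. So the product of the two prices is at most $\beta^2$.

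Now suppose that all nodes of the ear are heavy, so that $\beta=d^{\lambda/2}$. If the first or last edge points away from $K$, that edge contributes $1$, and the product is again at most $\beta^2$. Otherwise some internal node $u_i$ has both $u_{i-1}$ and $u_{i+1}$ as out-neighbors. By Lemma 2, one of the two steps into $u_i$ can be taken at price $d^{1/2}$ instead of $d$. The product is then at most $d^{\lambda+1/2}$. Both prices are integer powers of $d^{1/2}$, so the smaller is at most $d^{\lambda/2}$. This proves the claim.

Let $t$ count the nodes attached by (a) or (b), together with $o$ if it is heavy. Different ears share no edges and no internal nodes. Hence

$$\text{price}\cdot\prod_{u\in V(F)\text{ heavy}}d^{-1/2}\prod_{uv\in F\text{ light}}(j_uj_v)^{-1/2}\le d^{-t/6}.\tag{3}$$

**Paying for heavy edges.** Call a heavy node *rich* if it has at least three heavy out-neighbors. We show that at most $4t$ nodes are rich.

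Let $w$ be a rich node attached by (c). It has a heavy out-neighbor $w'$ outside both $K$ and the ear. For $\lambda=1$ this holds because (b) was unavailable. For $\lambda\ge2$ it holds because any further edge from $w$ to $K$ or to the ear would give a shorter ear.

Rule (a) attaches $w'$ before any other rule is used again. Also, $w'$ has at most three neighbors among the internal nodes of the ear, since four would give a shorter ear through $w'$. So if we charge $w$ to $w'$, each node attached by (a) is charged at most three times. Every rich node not attached by (c) is itself counted by $t$. This gives the bound $4t$.

Counting heavy edges by their tails, their number $\ell'$ is at most $2v(F)+4rt$. Therefore

$$d^{-t/6}=\Lambda^{-rt/24}\le\Lambda^{-(\ell'-2v(F))/96}.$$

Multiplying (3) by the remaining factor $31^\ell\Lambda^{-v(F)}\Lambda^{-(\ell-\ell')/2}$ of $\omega_\theta(F)$ gives (2). ∎

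*Proof of Proposition 1.* First, for every $H$ and $\theta$ as above,

$$\sum_{s\ge1}\frac1{s!}\sum_{\substack{F_1,\dots,F_s\subseteq H\\ \sum e(F_i)=\ell}}T(F_1,\dots,F_s)\prod_i\omega_\theta(F_i)\le M(2\mathrm eL^{-4})^\ell.\tag{4}$$

Indeed, fix the sizes $\ell_i=e(F_i)$ and a tree on $\{1,\dots,s\}$, rooted at $1$, in which $i$ has $c_i$ children. Each child polymer contains one of the at most $\ell_i$ nodes of its parent $F_i$. Summing from the leaves with Lemma 3 gives at most $ML^{-4\ell}\prod\ell_i^{c_i}$. By the weighted Cayley formula, the sum of $\prod\ell_i^{c_i}$ over all trees is $\ell_1\ell^{s-2}\le\ell^{s-1}$. There are at most $2^\ell$ size sequences, and $\sum_s\ell^{s-1}/s!\le \mathrm e^\ell$. This proves (4).

Now let $q=2\lfloor M/\ell\rfloor$, so that $M\le q\ell\le2M$, and expand $\mathbb EY_\ell^q$ using (1). Each term involves a list of polymers with $q\ell$ edges in total. Let $H$ be their union. The term vanishes unless every edge of $H$ lies in at least two members of the list. In that case $v(H)\le e(H)\le M$.

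Let $\nu_u\ge2$ be the number of members that contain $u$, and put $\theta_u=2/\nu_u$. An edge $uv$ lies in at most $\min(\nu_u,\nu_v)=2/\max(\theta_u,\theta_v)$ members. Taking products over the list, we get

$$\prod_F\omega_\theta(F)\ge\prod_F31^{e(F)}\Lambda^{-v(F)}\prod_{u\in V(H)}d^{1-\nu_u/2}\prod_{uv\in H}(\Lambda j_uj_v)^{-1}=\frac1{\pi(H)}\prod_F31^{e(F)}\alpha^{v(F)}.$$

Thus $\prod_F|W_F|\le\pi(H)\prod_F\omega_\theta(F)$.

Since $\sum_u\nu_u\le2M$, each $H$ admits at most $4^M$ vectors $\nu$. For fixed $H$ and $\nu$, extend the sum to all lists of polymers in $H$, and apply (4) to each of the $q$ factors. Summing over $H$ with (G4) gives

$$\mathbb EY_\ell^q\le \mathrm e^{6M}4^M\big(M(2\mathrm eL^{-4})^\ell\big)^q\le(ML^{-3\ell})^q.$$

By Markov's inequality, the probability in question is at most $L^{-q\ell}\le L^{-M}$. ∎

### 3.3 Exact independence

Say that a function on $\mathbb A^E$ has *degree at most $D$* if it is a sum of functions of at most $D$ labels each. Then $Y_\ell$ has degree at most $\ell$, and $W_F$ is orthogonal to all functions of degree less than $e(F)$. Write $Z_0=\sum_{e(F)\le M}W_F$. It follows that

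$$\mathbb E[fZ]=\mathbb E[fZ_0]\quad\text{whenever }\deg f\le M.\tag{5}$$

Let $\Omega$ be the event that $|Y_\ell|\le ML^{-2\ell}$ for all $\ell\le M$. Suppose that $\deg f\le2M$, so that $f$ has degree at most $10M$ in the underlying bits. Cauchy–Schwarz, Fact 2 and Proposition 1 give

$$\mathbb E[|f|\mathbf 1_{\Omega^c}]\le \mathrm e^{10M}(ML^{-M})^{1/2}\|f\|_1\le\tfrac12\|f\|_1.$$

Hence

$$\|f\|_1\le2\,\mathbb E[|f|\mathbf 1_\Omega]\quad\text{whenever }\deg f\le2M.\tag{6}$$

The bounds defining $\Omega$ do not force $Z_0$ to be close to $1$. They do allow us to invert it approximately by a positive polynomial.

**Lemma 4.** There is an everywhere positive function $R$ of degree at most $M/2$ such that, on $\Omega$, we have $|RZ_0-1|\le n^{-2}$ and $R\le2\mathrm e^{2M/L^2}$.

*Proof.* Choose an even integer $m\in[M/(4L),M/(2L)]$, and set

$$Y=\sum_{\ell\le L}Y_\ell,\qquad R=\sum_{i=0}^m\frac{(-Y)^i}{i!}.$$

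Taylor polynomials of the exponential of even order are positive on $\mathbb R$, and $\deg R\le mL\le M/2$.

Fix $x\in\Omega$ and let $g(z)=\sum_{\ell\le M}z^\ell Y_\ell(x)$. For complex $|z|\le4$ we have $|g(z)|\le5M/L^2$. The number $Z_0(x)$ is the sum of the Taylor coefficients of $\mathrm e^{g(z)}$ up to order $M$. Cauchy's estimate therefore gives

$$|Z_0-\mathrm e^{g(1)}|\le \mathrm e^{5M/L^2}\sum_{\ell>M}4^{-\ell}\le \mathrm e^{-M}.$$

Also $|Y|\le2M/L^2$ and $|g(1)-Y|\le2ML^{-2L}\le n^{-3}$. By Taylor's theorem and $m\ge L^2/2$,

$$|R\mathrm e^Y-1|\le \mathrm e^{2|Y|}\frac{|Y|^{m+1}}{(m+1)!}\le \mathrm e^{16m/L}(8\mathrm e/L)^m\le n^{-3}.$$

These estimates give both conclusions. ∎

*Proof of Theorem 1.* Let $\eta=2n^{-2}$. For every $P$ of degree at most $M/2$, equations (5) and (6) and Lemma 4 give

$$|\mathbb E[P(RZ-1)]|=|\mathbb E[P(RZ_0-1)]|\le\eta\|P\|_1.$$

By the Hahn–Banach theorem, this linear functional of $P$ extends to all functions on $\mathbb A^E$ with the same bound. So there is a function $\zeta$ with $\|\zeta\|_\infty\le\eta$ and $\mathbb E[P(RZ-1)]=\mathbb E[P\zeta]$ for all such $P$. Define

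$$\phi=\frac{RZ+\eta-\zeta}{1+\eta}.$$

Then $\phi\ge0$, and $\mathbb E[P\phi]=\mathbb EP$ whenever $\deg P\le M/2$. Since $k\le M/2$, the function $\phi$ is a probability density under which any $k$ labels are exactly independent and uniform.

It remains to check that the planted subgraph survives. Let $\mathcal B$ be the set of labelings with no all-zero induced subgraph of density at least

$$\frac{\alpha n\gamma}{320}=\frac{\sqrt d}{320\Lambda^2}\ge\frac{\sqrt{n/k}}{L^{2002}}.$$

In the planted model, the active nodes with $\sigma_u=0$ induce only zero labels. Their number is binomial with mean $\alpha n/32$, and $\alpha n\ge\Lambda^2M$. By Fact 1 and (G3),

$$\mathbb E[Z\mathbf 1_{\mathcal B}]\le \mathrm e^{-\alpha n/256}\le \mathrm e^{-3M}.$$

Equations (5) and (6) and Lemma 4 also give $\mathbb E[R^2Z]=\mathbb E[R^2Z_0]\le \mathrm e^M$. By Cauchy–Schwarz,

$$\mathbb E[\phi\mathbf 1_{\mathcal B}]\le\sqrt{\mathbb E[R^2Z]\,\mathbb E[Z\mathbf 1_{\mathcal B}]}+2\eta\le \mathrm e^{-M}+4n^{-2}\le1/n.$$

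Finally, draw the labels from $\phi$ and convert them to digits, independently on each edge. The label $0$ becomes the digit 9. A nonzero label becomes the digit $i$ with probability $(32p_i-\mathbf 1[i=9])/31$, which is nonnegative because $p_9>1/32$. A uniform label thus becomes a Benford digit. So the digits are $k$-wise Benford, and every all-zero subgraph becomes an all-9 subgraph. ∎

### 3.4 The upper bound

We write $\lesssim$ for an inequality up to an absolute constant. Fix a digit $i$, and let $\xi_e=\mathbf 1[e\text{ has digit }i]-p_i$. For $A,B\subseteq V$, let $e(A,B)$ count the adjacent ordered pairs $(u,v)\in A\times B$, and let $\xi(A,B)$ be the sum of $\xi_{uv}$ over these pairs. As there are nine digits, it suffices to prove that, with probability $1-O(n^{-2})$,

$$\xi(S,S)^2\lesssim L^6\sqrt{n/k}\;e(S)|S|\quad\text{for all }S.\tag{7}$$

Let $B_e$, $D$ and $\Gamma$ be as in Fact 4, and put $Q=\sum\xi_eB_e$. For an integer $1\le q\le k/2$, the expectation of $\operatorname{tr}(QQ^\top)^q$ is the same as under mutual independence. Integrating the tail in Fact 4 bounds it by $2D^2q!(8\Gamma)^q$. Hence

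$$\Pr[\|Q\|^2>24q\Gamma]\le2D^23^{-q}.\tag{8}$$

If $k\le L^3$, apply (8) with $q=\lceil4L\rceil$ and $\Gamma=n$ to the adjacency matrix weighted by $\xi$. This gives $|\xi(S,S)|\lesssim\sqrt{nL}\,|S|$ for all $S$. Multiplying by $|\xi(S,S)|\le2e(S)$ yields (7). So assume $k>L^3$, and put $h=\lfloor k/(100L)\rfloor\ge L$.

**Lemma 5.** With probability $1-O(n^{-2})$, the following hold for all $A,B\subseteq V$.

1. If $|A|,|B|\le t\le h$, then $\xi(A,B)^2\lesssim Lt\,e(A,B)$.
2. If $|A|\le a$ and $|B|\le b$, where $a$ and $b$ are multiples of $h$, then $\xi(A,B)^2\lesssim L(ab/h)\,e(A,B)$.
3. Let $|A|\le a$ and $|B|\le b$ with $a,b\ge2h$. Suppose that each node of $A$ has at most $m/a$ neighbors in $B$, and each node of $B$ has at most $m/b$ neighbors in $A$. Then $\xi(A,B)^2\lesssim L^2n(ab/h+m)$.

*Proof.* For part 1, use (8) with $D=1$, $\Gamma=2e(A,B)$ and $q=\lceil10tL\rceil$. Take a union bound over the integers $1\le t\le h$ and the at most $(n+1)^{2t}$ pairs of sets. For part 2, cut $A$ and $B$ into $a/h$ and $b/h$ pieces of size at most $h$, and apply part 1 and Cauchy–Schwarz.

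For part 3, we define a matrix $Q_\tau$ for each integer $1\le\tau\le n$. Its rows and columns are indexed by pairs of node sets of size at most $7h$, so $D\le n^{15h}$. Given an adjacent ordered pair $(u,v)$, call $(I,J)$ *admissible* if:

- $u\notin I$, $v\notin J$ and $|I|,|J|<7h$;
- $v$ has fewer than $\tau$ neighbors in $I$;
- $u$ has fewer than $\tau$ neighbors in $J$.

For each admissible choice, place $\xi_{uv}$ in row $(I\cup\{u\},J)$ and column $(I,J\cup\{v\})$. All other entries are zero.

In a fixed row, each $v$ occurs with at most $\tau$ nodes $u$. So each row has at most $n\tau$ occupied positions, and the same holds for columns. Each ordered pair $(u,v)$ occupies at most one position in each row and column. Since $(B+B')(B+B')^\top\preceq2BB^\top+2B'B'^\top$, we may take $\Gamma=2n\tau$. By (8) with $q=\lceil40hL\rceil$, with probability $1-O(n^{-2})$,

$$\|Q_\tau\|^2\lesssim hLn\tau\quad\text{for all }\tau.$$

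Fix digits for which this holds, and take $A,B$ as in part 3. Let $\tau=\min\{n,\lceil6L+6mh/(ab)\rceil\}$. Independently sample $\mathbf I\subseteq A$ at rate $h/a$ and $\mathbf J\subseteq B$ at rate $h/b$. The vector $f(I,J)=\Pr[\mathbf I=I,\mathbf J=J]^{1/2}$ has norm at most $1$, and

$$f^\top Q_\tau f=\sqrt{\tfrac ha\big(1-\tfrac ha\big)\tfrac hb\big(1-\tfrac hb\big)}\sum_{\substack{(u,v)\in A\times B\\ uv\in E}}\xi_{uv}\Pr\big[(\mathbf I\setminus\{u\},\mathbf J\setminus\{v\})\text{ is admissible}\big].$$

Both samples have expected size at most $h$, and both neighbor counts have mean at most $mh/(ab)$. By Fact 1, each probability in the sum is at least $1-4n^{-4}$. (For $\tau=n$ the neighbor conditions always hold.) The square root is at least $h/(2\sqrt{ab})$. Therefore

$$|\xi(A,B)|\le1+\frac{2\sqrt{ab}}h\|Q_\tau\|,$$

and squaring gives part 3. ∎

*Proof of Theorem 2.* We derive (7) from Lemma 5. Let $s=|S|$ and $m=4e(S)$. If $s\le h$, part 1 suffices.

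Otherwise sort $S$ by decreasing degree in $G[S]$, and put $a_j=2^jh$. Let $S_0$ consist of the first $h$ nodes, and let $S_j$ consist of those with rank in $(a_{j-1},a_j]$. There are $O(L)$ nonempty classes, and each has $|S_j|\le a_j\le2s$. For $j\ge1$, the nodes of $S_j$ have degree at most $m/a_j$ in $G[S]$.

Consider two nonempty classes. Write $w=\xi(S_j,S_{j'})$ and $y=a_ja_{j'}/h\le4s^2/h$. If $j=0$ or $j'=0$, part 2 gives $w^2\lesssim Lms$. Otherwise the trivial bound and parts 2 and 3 give

$$w^2\le m^2,\qquad w^2\lesssim Lmy,\qquad w^2\lesssim L^2n(y+m).$$

If $y\ge m$, take the geometric mean of the first and third bounds. If $y<m$, take that of the second and third. In both cases,

$$w^2\lesssim L^{3/2}m\sqrt{ny}\lesssim L^2ms\sqrt{n/k}.$$

Since $k\le n$, the last bound also covers $j=0$ and $j'=0$. Summing $|w|$ over the $O(L^2)$ pairs of classes proves (7). ∎

If $|X_{S,i}-p_ie(S)|\ge\epsilon p_ie(S)$ for some $i$, then $\psi(S)\ge\epsilon^2p_9\,e(S)/|S|$. The two theorems therefore give the following form of the main theorem of [4].

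**Corollary 1.** There is an absolute constant $C$ such that the following holds for $10L\le k\le n$ and $0<\epsilon<1$. For every $n$-node graph with $k$-wise Benford digits, with probability at least $1-1/n$, every $S$ of density at least $C\epsilon^{-2}L^6\sqrt{n/k}$ has $X_{S,i}\in(1\pm\epsilon)p_ie(S)$ for all $i$. If the density threshold is lowered to $\sqrt{n/k}/L^C$, then for some graph and some $k$-wise Benford digits this conclusion fails with probability at least $1-1/n$.

## 4 Conclusion

On worst-case simple graphs with $k$-wise Benford digits, where $10\ln n\le k\le n$, both the density threshold for Benford's law and the largest AntiBenford score are $\sqrt{n/k}$, up to polylogarithmic factors. In particular, a polylogarithmic threshold holds for all graphs exactly when $k\ge n/\operatorname{polylog}n$.

The results are asymptotic, and the logarithmic exponent in Theorem 1 is large and unoptimized. The distribution in that theorem comes from a duality argument, and we do not give an efficient sampler. Natural next steps are to find one, to determine the correct logarithmic factors, and to identify the threshold of an individual network.
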